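\documentclass[conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\T{\mathcal{T}}
\def\sP{\mathsf{P}}
\def\cP{\mathsf{P}_{\mathsf{c}}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\uh{\underline{h}}
\def\qn{q^{\otimes n}}
\DeclareMathOperator{\Sym}{Sym}
\allowdisplaybreaks

\begin{document}

\title{Privacy-Aware Guessing at Every Privacy Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest probability $h(P_{XY},\eps)$ of guessing $Y$ from a randomized version $Z$ of it, when a correlated private variable $X$ may be guessed from $Z$ with probability at most $\eps$. Asoodeh, Diaz, Alajaji and Linder proved that $h$ is piecewise linear in $\eps$ and, for i.i.d.\ binary vectors of length $n$, found its last piece. We describe the whole curve. For every $P_{XY}$, we place $h$ between an explicit piecewise linear function and a translate of it, and we bound its slopes. For i.i.d.\ vectors with a positive joint distribution and a unique most likely private symbol, this function equals $h$ up to an exponentially small relative error, uniformly over all privacy levels. For arbitrary i.i.d.\ vectors on finite alphabets, we give a single-letter formula for the exponent of $h$ at every privacy level. This includes perfect privacy, where the exponent can jump. In the binary symmetric model, we also find the exact range of validity of the earlier formula, which is exponentially short when the source is biased.
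\end{abstract}

\section{Introduction and Preliminaries}

Alice holds data $Y$ that is correlated with a secret $X$. She passes $Y$ through a privacy filter $P_{Z|Y}$ and hands the output $Z$ to Bob. Her aim is that Bob recover $Y$ but not $X$. In \cite{ADAL17}, both events are measured by the probability of correct guessing,
\[
\cP(U|V)\coloneqq\sum_v\max_u P_{UV}(u,v),
\]
and the tradeoff is described by the privacy-aware guessing function
\[
h(P_{XY},\eps)\coloneqq\sup_{P_{Z|Y}:\ \cP(X|Z)\le\eps}\cP(Y|Z),
\]
where $X-Y-Z$ is a Markov chain. The smallest admissible threshold is $\eps=\cP(X)\coloneqq\max_xP_X(x)$, which is called \emph{perfect privacy}.

It is shown in \cite{ADAL17} that $h$ is concave in $\eps$, and the main theorem there states that it is piecewise linear. The pieces are computed for binary $X$ and $Y$, where there is only one. For i.i.d.\ vectors, \cite{ADAL17} considers
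\[
\uh_n(\eps)\coloneqq\max_{\cP(X^n|Z^n)\le\eps^n}\cP^{1/n}(Y^n|Z^n),
\]
with $Z^n$ taking values in the alphabet of $Y^n$. In a binary symmetric model, \cite[Theorem~3]{ADAL17} gives $\uh_n(\eps)$ for $\eps$ above an unspecified threshold $\eps_{\mathsf L}$. The journal version \cite{ADAL19} extends this description of the last piece to general alphabets and to Markov sources. To our knowledge, the rest of the curve, and even $\lim_n\uh_n(\eps)$, had not been determined.

Several related problems are understood. Nageswaran and Narayan \cite{NN} found the optimal guessing privacy when the filter sees both $X$ and $Y$, and every value of $Y$ must be recoverable with a prescribed probability. Their scheme uses this access to $X$, which is not available here. Their converse, and their remark that a filter may as well output the estimate itself, have direct analogues in Section~\ref{sec:scalar}. Linear programs over posterior distributions describe perfect privacy with Shannon utility \cite{RG} and a tradeoff based on guesswork \cite{Osia}. For Shannon measures, the benefit of filtering many samples jointly was shown in \cite{CMM}.

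Our results are as follows.
\begin{itemize}
\item For every $P_{XY}$, the function $h$ lies between an explicit piecewise linear function $k$ and its translate by $\cP(X)$. The slopes of $k$ control those of $h$ (Theorem~\ref{thm:scalar}).
\item For i.i.d.\ vectors satisfying a generic condition, $h/k\to1$ exponentially fast, uniformly on the entire domain (Theorem~\ref{thm:uniform}).
\item For every i.i.d.\ source and every $\eps$, we determine $\uh_n^n(\eps)$ up to a factor polynomial in $n$. In particular, $\lim_n\uh_n(\eps)$ has a single-letter form (Theorem~\ref{thm:limit}). The hardest case is perfect privacy when $P_X$ has several maximizers, since the filter must then satisfy exponentially many equality constraints.
\item In the model of \cite[Theorem~3]{ADAL17} with a biased source, we find the smallest valid $\eps_{\mathsf L}$ (Proposition~\ref{prop:epsL}). The interval covered there shrinks to a point exponentially fast.
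\end{itemize}
We do not obtain an exact formula for $\uh_n$ at every finite $n$, and we have not optimized the polynomial factor.

Logarithms are natural, $D$ denotes relative entropy, and $\bar a\coloneqq1-a$. Inequalities between vectors are entrywise, and $\delta_y$ is the unit mass at $y$. We use two standard facts \cite[Ch.~2]{CK}. On an alphabet of size $N$ there are at most $(n+1)^N$ types of length $n$, and the class $\T$ of a type $Q$ satisfies
\begin{equation}\label{eq:types}
(n+1)^{-N}e^{-nD(Q\|q)}\le\qn(\T)\le e^{-nD(Q\|q)}.
\end{equation}

\section{Scalar Case}\label{sec:scalar}

Let $(X,Y)$ have distribution $\sP$ on finite alphabets $\X$ and $\Y$, with strictly positive marginals and $|\Y|=N$. Write $q\coloneqq P_Y$, $T\coloneqq P_{X|Y}$, and
\[
p\coloneqq\cP(X),\quad b\coloneqq\cP(X|Y),\quad s(y)\coloneqq\max_xT(x|y).
\]
Thus $\sum_yq(y)s(y)=b$. We assume $p<b$, since otherwise $h\equiv1$. We abbreviate $h(\sP,\eps)$ to $h(\eps)$.

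\subsection{Filters as Decompositions}

For $\mu\in\R^{\Y}$, let $T\mu(x)\coloneqq\sum_yT(x|y)\mu(y)$, so that $Tq=P_X$. Setting $\mu_z=P_{YZ}(\cdot,z)$ identifies filters with decompositions $q=\sum_z\mu_z$ into nonnegative vectors. In these terms,
\[
\cP(Y|Z)=\sum_z\|\mu_z\|_\infty,\quad \cP(X|Z)=\sum_z\|T\mu_z\|_\infty.
\]
In particular, if one symbol $x$ maximizes every $T\mu_z$, then $\cP(X|Z)=P_X(x)=p$.

\begin{lemma}\label{lem:merge}
For every $\eps\ge p$, the value $h(\eps)$ is attained by a filter with output alphabet $\Y$ for which $\cP(Y|Z)=\sum_y\mu_y(y)$.
\end{lemma}
\begin{proof}
Given a feasible $Z$, let $\hat Y$ be a maximum a posteriori estimate of $Y$ from $Z$. Then $\Pr(Y=\hat Y)=\cP(Y|Z)$. By data processing, $\cP(Y|\hat Y)\le\cP(Y|Z)$ and $\cP(X|\hat Y)\le\cP(X|Z)$. Hence $h(\eps)$ is the supremum of $\sum_y\mu_y(y)$ over the compact set of feasible filters with output alphabet $\Y$.
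\end{proof}

So the restriction on the output alphabet in \cite{ADAL17,ADAL19} costs nothing. The restricted function equals $h$, and is therefore concave and piecewise linear, a point left unsettled in \cite{ADAL19}.

\subsection{An Explicit Piecewise Linear Function}

\begin{definition}
For $t\ge0$, let
\[
k(t)\coloneqq\max\Big\{\sum_yw(y):\ 0\le w\le q,\ \sum_yw(y)s(y)\le t\Big\}.
\]
We call $\sum_yw(y)$ the \emph{mass} of $w$ and $\sum_yw(y)s(y)$ its \emph{cost}.
\end{definition}

This is a fractional knapsack problem, solved by filling the symbols in increasing order of $s$ \cite{Dantzig}. Let $s_1<\dots<s_L$ be the values of $s$, and put $t_0\coloneqq0$ and $t_j\coloneqq\sum_{y:s(y)\le s_j}q(y)s(y)$. Then
\begin{equation}\label{eq:k}
k(t)=\Pr(s(Y)<s_j)+\frac{t-t_{j-1}}{s_j},\quad t\in[t_{j-1},t_j],
\end{equation}
and $k(t)=1$ for $t\ge t_L=b$. Since $k$ is concave and $k(0)=0$,
\begin{equation}\label{eq:scale}
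k(\theta t)\ge\theta k(t),\qquad\theta\in[0,1].
\end{equation}

\begin{theorem}\label{thm:scalar}
For every $\sP$ and every $\eps\ge p$,
\begin{equation}\label{eq:sandwich}
\Big(1-\frac p\eps\Big)k(\eps)\le k(\eps-p)\le h(\eps)\le k(\eps).
\end{equation}
Moreover, if $t_{j-1}+p<\eps<t_j$, then both one-sided derivatives of $h$ at $\eps$ satisfy
\begin{equation}\label{eq:slope}
1-\frac{p}{t_j-\eps}\le s_jh'(\eps)\le1+\frac{p}{\eps-t_{j-1}-p}.
\end{equation}
\end{theorem}
\begin{proof}
Take the filter of Lemma~\ref{lem:merge} and let $w(y)=\mu_y(y)$. Then $w\le q$ and $w(y)s(y)\le\|T\mu_y\|_\infty$. So $w$ has mass $h(\eps)$ and cost at most $\eps$, which gives $h(\eps)\le k(\eps)$.

Next let $w$ attain $k(\eps-p)$. Use the outputs $\mu_y=w(y)\delta_y$ and an erasure output $\mu_\perp=q-w$. Since $T\mu_\perp\le P_X$, this filter has $\cP(X|Z)\le(\eps-p)+p$, and it has $\cP(Y|Z)\ge k(\eps-p)$. The first inequality in \eqref{eq:sandwich} is \eqref{eq:scale}.

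Finally, concavity of $h$ gives
\[
\frac{h(t_j)-h(\eps)}{t_j-\eps}\le h'(\eps)\le\frac{h(\eps)-h(t_{j-1}+p)}{\eps-t_{j-1}-p}.
\]
By \eqref{eq:sandwich}, the left numerator is at least $k(t_j-p)-k(\eps)$ and the right one is at most $k(\eps)-k(t_{j-1})$. Substituting \eqref{eq:k} gives \eqref{eq:slope}.
\end{proof}

Theorem~\ref{thm:scalar} is most informative when $X$ is hard to guess a priori. For any sequence of vector sources, with or without memory, it gives $h/k\to1$ whenever the threshold is much larger than $\cP(X^n)$.

\section{I.I.D. Vector Case}

Let $(X^n,Y^n)$ be i.i.d.\ according to $\sP$. We extend $q$, $s$, $T$ and $P_X$ to sequences as products. Write $H_n(t)\coloneqq h(\sP^{\otimes n},t)$, and let $k_n$ be the function $k$ of $\sP^{\otimes n}$. The interval of interest is $t\in[p^n,b^n]$, and Lemma~\ref{lem:merge} gives
\[
\uh_n^n(\eps)=H_n(\eps^n).
\]
Since $s(\by)$ depends only on the type of $\by$, the function $k_n$ has at most $(n+1)^N$ pieces.

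\subsection{The Whole Curve}

The lower bound in \eqref{eq:sandwich} vanishes at perfect privacy, because the erasure output may use up the entire privacy budget. We avoid this loss by hiding the erased mass among the other outputs.

\begin{theorem}\label{thm:uniform}
Suppose that $P_X$ has a unique maximizer $x^*$ and that $0<T(x^*|y)<s(y)$ for some $y$. Then there is $c>0$ such that, for all large $n$ and all $t\ge p^n$,
\[
(1-e^{-cn})\,k_n(t)\le H_n(t)\le k_n(t).
\]
\end{theorem}

The set $\Y_1\coloneqq\{y:T(x^*|y)<s(y)\}$ is nonempty because $p<b$. So the second hypothesis holds whenever $\sP$ has no zero entries.

\begin{proof}
The upper bound is in Theorem~\ref{thm:scalar}. Let $J(\by)$ be the number of coordinates of $\by$ that lie in $\Y_1$.

\emph{Step 1: sequences with small $J$ are negligible.} We claim that there are $\eta,c_1>0$ such that, for large $n$,
\begin{equation}\label{eq:bad}
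\Pr\big(J(Y^n)<\eta n/2\big)\le e^{-c_1n}k_n(p^n).
\end{equation}
This is trivial if $\Y_1=\Y$. Otherwise let
\[
a\coloneqq\sum_{y\notin\Y_1}q(y)s(y)=\Pr(X=x^*,Y\notin\Y_1).
\]
The hypothesis gives $0<a<p$. For $\eta\le\frac12$, the restriction of $\qn$ to $\{J\le\eta n\}$ has cost at most
\[
\sum_{j\le\eta n}\binom nja^{n-j}\le\big(e^{H_{\mathsf b}(\eta)}a^{1-\eta}\big)^n,
\]
where $H_{\mathsf b}$ is the binary entropy. Fix $\eta<q(\Y_1)$ so small that this is at most $p^n$. Then $k_n(p^n)\ge\Pr(J(Y^n)\le\eta n)$. The variable $J(Y^n)$ is binomial with parameter $q(\Y_1)$, so its lower tail has a strictly larger exponent at $\eta/2$ than at $\eta$. This proves \eqref{eq:bad}.

\emph{Step 2: the filter.} Choose $\rho\in(0,1)$ such that $P_X(x)\le\rho p$ for $x\ne x^*$ and $T(x^*|y)\le\rho s(y)$ for $y\in\Y_1$. Put $\xi\coloneqq\rho^{\eta n/4}$, and take $n$ so large that $2\xi\le1-\rho$.

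Let $J(\bz)\ge\eta n/2$ and $\bx\in\X^n$. Among the coordinates with $z_i\in\Y_1$, either at least half have $x_i=x^*$, or at least half have $x_i\ne x^*$. Hence
\begin{equation}\label{eq:dich}
T(\bx|\bz)\le\xi s(\bz)\quad\text{or}\quad P_X(\bx)\le\xi p^n.
\end{equation}
The first alternative holds for $\bx^*\coloneqq(x^*,\dots,x^*)$.

Take a maximizer for $k_n(t)$, delete its mass on $\{J<\eta n/2\}$, and multiply the rest by $1-2\xi$. The resulting vector $w$ has cost $\tau\le(1-2\xi)t$. By \eqref{eq:bad}, its mass is at least $(1-2\xi)(1-e^{-c_1n})k_n(t)$. For $\bz$ in the support of $w$, define
\[
\lambda(\bz)\coloneqq\frac{w(\bz)s(\bz)}{\tau},\quad
\mu_\bz\coloneqq w(\bz)\delta_\bz+\lambda(\bz)(\qn-w).
\]
These vectors sum to $\qn$, and the utility of this filter is at least the mass of $w$. By \eqref{eq:dich},
\begin{equation}\label{eq:post}
T\mu_\bz(\bx)\le\lambda(\bz)\max\{\xi\tau+P_X(\bx),\ \tau+\xi p^n\}.
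\end{equation}

\emph{Step 3: privacy.} If $t\ge p^n/(1-\xi)$, the maximum in \eqref{eq:post} is at most $t$, so the filter is feasible.

If $t=p^n$, then for $\bx\ne\bx^*$ the maximum is at most $\max\{\xi+\rho,1-\xi\}p^n=(1-\xi)p^n$. On the other hand $Tw(\bx^*)\le\xi\tau$, so
\[
T\mu_\bz(\bx^*)\ge\lambda(\bz)(p^n-\xi\tau)\ge\lambda(\bz)(1-\xi)p^n.
\]
Thus $\bx^*$ maximizes every $T\mu_\bz$, and the filter is again feasible.

For the remaining $t$, use $H_n(t)\ge H_n(p^n)$ together with $k_n(p^n)\ge(1-\xi)k_n(t)$, which follows from \eqref{eq:scale}. In all cases,
\[
H_n(t)\ge(1-\xi)(1-2\xi)(1-e^{-c_1n})k_n(t).\qedhere
\]
\end{proof}

\subsection{A Single-Letter Formula}

We now drop all assumptions on $\sP$ other than $p<b$. Let $\A\coloneqq\{x:P_X(x)=p\}$. Perfect privacy forces the elements of $\A^n$ to remain tied after $Z$ is observed. The next quantity is the price of keeping this tie for one symbol.

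\begin{definition}\label{def:r}
For $y\in\Y$, let $r(y)$ be the smallest $\ell$ for which some $\nu\ge0$ satisfies
\[
T(\delta_y+\nu)(x)=\ell\quad\text{for all }x\in\A.
\]
Let $\nu_y$ denote a minimizing $\nu$. If there is a symbol $y_0$ with $T(x|y_0)=0$ for all $x\in\A$, we call $\sP$ \emph{degenerate} and instead set $r\coloneqq s$.
\end{definition}

This linear program is feasible (take $\nu=q/q(y)-\delta_y$) and bounded below, so its minimum is attained. In both cases $r>0$. We extend $r$ to sequences as a product. With $Q$ ranging over the distributions on $\Y$, define
\[
\Lambda(\eps)\coloneqq\min_Q\max\Big\{D(Q\|q),\ \E_Q\log\frac s\eps\Big\}
\]
for $\eps\in(p,b]$, and
\[
\Lambda(p)\coloneqq\min_Q\max\Big\{D(Q\|q),\ \E_Q\log\frac sp,\ \E_Q\log\frac rp\Big\}.
\]

\begin{theorem}\label{thm:limit}
For every $\sP$ and every $\eps\in[p,b]$, there is $c>0$ such that, for all $n\ge1$,
\[
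\frac{c\,e^{-n\Lambda(\eps)}}{(n+1)^{N+1}}\le\uh_n^n(\eps)\le e^{-n\Lambda(\eps)}.
\]
Consequently, $\lim_n\uh_n(\eps)=\sup_n\uh_n(\eps)=e^{-\Lambda(\eps)}$.
\end{theorem}

If $\A=\{x^*\}$, then $r\le s$, so the third term in $\Lambda(p)$ is redundant and the limit is continuous on $[p,b]$. Otherwise the limit can jump at $p$, as Section~\ref{sec:binary} shows. When $X$ is uniform, perfect privacy means that $Z$ is independent of $X^n$. In that case $\Lambda(p)$ is the optimal guessing exponent under exact independence.

The proof uses two lemmas. The first says that the price $r$ tensorizes.

\begin{lemma}\label{lem:tensor}
Let $\sP$ be nondegenerate, and let $\mu\ge0$ be a vector on $\Y^n$ with $T\mu=\ell$ on $\A^n$. Then $\mu(\by)r(\by)\le\ell$ for every $\by$.
\end{lemma}
\begin{proof}
By linear programming duality, for each $y$ there is $\gamma_y\in\R^{\A}$ with $\sum_x\gamma_y(x)=1$ such that
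\[
f_y(y')\coloneqq\sum_{x\in\A}\gamma_y(x)T(x|y')
\]
is nonnegative for all $y'$ and $f_y(y)=r(y)$. Therefore
\begin{align*}
\ell&=\sum_{\bx\in\A^n}T\mu(\bx)\prod_i\gamma_{y_i}(x_i)\\
&=\sum_{\by'}\mu(\by')\prod_if_{y_i}(y_i')\ge\mu(\by)r(\by).\qedhere
\end{align*}
\end{proof}

The second lemma supplies a sequence all of whose segments look like a given distribution. We write $u_i^j\coloneqq(u_i,\dots,u_j)$. Empty products equal $1$.

\begin{lemma}\label{lem:balanced}
For every distribution $Q$ on $\Y$, there are a sequence $u_1,u_2,\ldots$ in $\Y$ and a constant $C$ such that, for all $0\le i\le j$ and $f\in\{s,r\}$,
\begin{align*}
f(u_{i+1}^j)&\le Ce^{(j-i)\E_Q\log f},\\
q^{\otimes i}(\T_i)&\ge C^{-1}(i+1)^{-N}e^{-iD(Q\|q)},
\end{align*}
where $\T_i$ is the type class of $u_1^i$.
\end{lemma}
\begin{proof}
List the pairs $(y,m)$, with $Q(y)>0$ and $m\ge1$ an integer, in nondecreasing order of $m/Q(y)$. Let $u_i$ be the symbol of the $i$th pair, and let $\tau$ be its value of $m/Q(y)$. The number $n_i(y)$ of occurrences of $y$ in $u_1^i$ lies in $[\tau Q(y)-1,\tau Q(y)]$. Summing over $y$ gives $\tau-N\le i\le\tau$, and hence $|n_i(y)-iQ(y)|\le N$. This proves the first bound.

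For $i\ge1$, let $Q_i=n_i/i$. With sums over the support of $Q$,
\[
iD(Q_i\|q)=iD(Q_i\|Q)+\sum_yn_i(y)\log\frac{Q(y)}{q(y)}.
\]
The last sum is $iD(Q\|q)+O(1)$. Since relative entropy is at most $\chi^2$-divergence, the first term is at most $\sum_yN^2/(iQ(y))=O(1)$. The second bound now follows from \eqref{eq:types}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Upper bound.} Take the filter of Lemma~\ref{lem:merge} for $\sP^{\otimes n}$, and put $w(\by)=\mu_\by(\by)$. Its mass is $W=H_n(\eps^n)$. As in Theorem~\ref{thm:scalar},
\begin{equation}\label{eq:cost}
\sum_\by w(\by)f(\by)\le\eps^n
\end{equation}
holds for $f=s$.

If $\eps=p$, then \eqref{eq:cost} also holds for $f=r$. Indeed, for each $\bx\in\A^n$,
\[
p^n=\sum_\bz T\mu_\bz(\bx)\le\sum_\bz\|T\mu_\bz\|_\infty\le p^n.
\]
So $T\mu_\bz=\|T\mu_\bz\|_\infty$ on $\A^n$ for every $\bz$, and Lemma~\ref{lem:tensor} applies. In the degenerate case $r=s$, and there is nothing to prove.

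We finish with a standard change of measure. Let $Q$ be the average of the $n$ marginals of the distribution $w/W$. Superadditivity and convexity of relative entropy, together with $w\le\qn$, give
\[
nD(Q\|q)\le D(w/W\,\|\,\qn)\le-\log W.
\]
Jensen's inequality and \eqref{eq:cost} give
\[
n\E_Q\log f=\sum_\by\frac{w(\by)}{W}\log f(\by)\le\log\frac{\eps^n}{W}.
\]
Hence $-\log W\ge n\Lambda(\eps)$.

\emph{Lower bound: preparation.} Write $\Lambda=\Lambda(\eps)\ge0$. Fix a minimizing $Q$, and take $u$ from Lemma~\ref{lem:balanced}. Below, $\lesssim$ hides factors that depend only on $\sP$ and $\eps$.

\emph{Lower bound for $\eps>p$.} A suitable multiple of $\qn$, restricted to $\T_n$, shows that
\[
k_n(\eps^n)\ge\min\Big\{\qn(\T_n),\frac{\eps^n}{s(u_1^n)}\Big\}\gtrsim\frac{e^{-n\Lambda}}{(n+1)^N}.
\]
By Theorem~\ref{thm:scalar}, $H_n(\eps^n)\ge(1-p/\eps)k_n(\eps^n)$.

\emph{Lower bound for $\eps=p$.} Let $\Sym$ denote averaging over all permutations of the $n$ coordinates. For $0\le i\le n$, put $\omega_i\coloneqq\delta_{u_1^i}\otimes q^{\otimes(n-i)}$. Lemma~\ref{lem:balanced} gives
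\begin{align}
\|T\omega_i\|_\infty&=s(u_1^i)p^{n-i}\lesssim p^ne^{i\Lambda},\label{eq:om1}\\
\Sym\omega_i&\lesssim(n+1)^Ne^{i\Lambda}\qn.\label{eq:om2}
\end{align}
To see \eqref{eq:om2}, first average over permutations of the first $i$ coordinates. This turns $\delta_{u_1^i}$ into the uniform distribution on $\T_i$, which is at most $q^{\otimes i}/q^{\otimes i}(\T_i)$. Then apply $\Sym$, which fixes $\qn$.

We construct a vector $\sigma\ge0$ on $\Y^n$ such that
\begin{enumerate}
\item[(i)] $\|\sigma\|_\infty\ge1$,
\item[(ii)] $T\sigma$ is constant on $\A^n$,
\item[(iii)] $\|T\sigma\|_\infty\lesssim(n+1)p^ne^{n\Lambda}$,
\item[(iv)] $\Sym\sigma\lesssim(n+1)^{N+1}e^{n\Lambda}\qn$.
\end{enumerate}

If $\sP$ is degenerate, take $\sigma=\delta_{u_1^{n-1}}\otimes\delta_{y_0}$. Then $T\sigma=0$ on $\A^n$ and $\sigma\lesssim\omega_{n-1}$, so (i)--(iv) hold.

Otherwise, we restore the tie one coordinate at a time. Let
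\[
\sigma\coloneqq\delta_{u_1^n}+\sum_{i=1}^n\frac{r(u_{i+1}^n)}{p^{n-i}}\,\delta_{u_1^{i-1}}\otimes\nu_{u_i}\otimes q^{\otimes(n-i)}.
\]
Property (i) is clear. Fix $\bx\in\A^n$, and write $a_i=T(x_i|u_i)$ and $r_i=r(u_i)$. Then $T\nu_{u_i}(x_i)=r_i-a_i$ and $Tq(x_i)=p$, so
\[
T\sigma(\bx)=\prod_{j}a_j+\sum_{i=1}^n\Big(\prod_{j<i}a_j\Big)(r_i-a_i)\prod_{j>i}r_j.
\]
This telescopes to $\prod_jr_j$, which proves (ii). Next, $\nu_y\lesssim q$ for all $y$, and Lemma~\ref{lem:balanced} gives $r(u_{i+1}^n)/p^{n-i}\lesssim e^{(n-i)\Lambda}$. Therefore
\[
\sigma\lesssim\omega_n+\sum_{i=1}^ne^{(n-i)\Lambda}\omega_{i-1},
\]
and (iii) and (iv) follow from \eqref{eq:om1} and \eqref{eq:om2}.

It remains to turn $\sigma$ into a filter. Choose $\rho\in[0,1)$ with $P_X\le\rho p$ outside $\A$. Then $T\qn\le\rho p^n$ outside $\A^n$. Put
\[
B\coloneqq\frac{\|T\sigma\|_\infty}{(1-\rho)p^n},\qquad\sigma'\coloneqq\sigma+B\qn.
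\]
On $\A^n$, the vector $T\sigma'$ is constant and at least $Bp^n$. Elsewhere it is at most $\|T\sigma\|_\infty+\rho Bp^n=Bp^n$. By (iii) and (iv), $\Sym\sigma'\le\Gamma\qn$ for some $\Gamma\lesssim(n+1)^{N+1}e^{n\Lambda}$.

Let $W\coloneqq(1-\rho)/\Gamma$. For each permutation $\pi$ of the coordinates, let $\sigma'_\pi$ be the permuted copy of $\sigma'$. Define the outputs
\[
\mu_\pi\coloneqq\frac{W}{n!}\sigma'_\pi,\qquad\mu_\perp\coloneqq\qn-W\Sym\sigma'.
\]
They sum to $\qn$, and $\rho\qn\le\mu_\perp\le\qn$. The set $\A^n$ is invariant under permutations, so each of its points maximizes every $T\mu_\pi$. The vector $T\mu_\perp$ is constant and at least $\rho p^n$ on $\A^n$, and at most $\rho p^n$ elsewhere. Hence each point of $\A^n$ maximizes it as well, and $\cP(X^n|Z)=p^n$. Finally, (i) gives
\[
\cP(Y^n|Z)\ge\sum_\pi\|\mu_\pi\|_\infty\ge W\gtrsim\frac{e^{-n\Lambda}}{(n+1)^{N+1}}.\qedhere
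\]
\end{proof}

\subsection{The Threshold for Reliable Guessing}

Define $\eps^*\coloneqq\exp\E\log s(Y)$ and $v\coloneqq\operatorname{Var}\log s(Y)$. By Jensen's inequality, $\eps^*<b$ whenever $v>0$. The next result shows that $Y^n$ can then be recovered reliably while the probability of guessing $X^n$ is exponentially smaller than $\cP(X^n|Y^n)$.

\begin{corollary}\label{cor:threshold}
The following statements hold.
\begin{enumerate}
\item[(a)] If $p\le\eps<\eps^*$, then $\uh_n^n(\eps)\to0$ exponentially fast. If $\eps>\max\{p,\eps^*\}$, then $\uh_n^n(\eps)\to1$. Under the hypotheses of Theorem~\ref{thm:uniform}, the latter also holds for $\eps=p>\eps^*$.
\item[(b)] If $\eps^*>p$ and $v>0$, then for every $a\in\R$,
\[
H_n\big((\eps^*)^ne^{a\sqrt{nv}}\big)\to\Phi(a),
\]
where $\Phi$ is the standard normal distribution function.
\item[(c)] Let $\varphi(Q)\coloneqq\E_Q\log s-D(Q\|q)$. For $p<\eps<b$,
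\[
-\tfrac1n\log\big(1-\uh_n^n(\eps)\big)\to G(\eps)\coloneqq\min_{\varphi(Q)\ge\log\eps}D(Q\|q).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
If $\eps<\eps^*$, the maximum defining $\Lambda(\eps)$ is positive for every $Q$. So $\Lambda(\eps)>0$, and Theorem~\ref{thm:limit} gives the first claim. Next,
\[
\Pr(s(Y^n)\le t)\le k_n(t)\le\Pr(s(Y^n)\le nt)+\tfrac1n.
\]
Indeed, the restriction of $\qn$ to $\{s\le t\}$ has cost at most $t$, and a vector of cost at most $t$ has mass at most $1/n$ on $\{s>nt\}$. Since $\log s(Y^n)$ is an i.i.d.\ sum, the rest of (a) and (b) follow from Theorems~\ref{thm:scalar} and~\ref{thm:uniform}, the law of large numbers and the central limit theorem.

For (c), note that $\varphi$ is concave with maximum $\log b$. So $G$ is finite and convex in $\log\eps$, and hence continuous for $\eps<b$. By \eqref{eq:types}, the class of a type $Q$ has cost between $(n+1)^{-N}e^{n\varphi(Q)}$ and $e^{n\varphi(Q)}$.

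Let $\eps'<\eps$. For large $n$, the classes with $\varphi(Q)<\log\eps'$ have total cost at most $\eps^n-p^n$. Theorem~\ref{thm:scalar} then gives $1-H_n(\eps^n)\le(n+1)^Ne^{-nG(\eps')}$.

Let $\eps<\eps''<b$, and take types converging to a minimizer for $G(\eps'')$. For large $n$, the corresponding class has cost at least $2\eps^n$. A vector of cost at most $\eps^n$ therefore misses at least half of the probability of this class. Thus $1-H_n(\eps^n)\ge1-k_n(\eps^n)\ge e^{-nG(\eps'')-o(n)}$. Now let $\eps',\eps''\to\eps$.
\end{proof}

\section{I.I.D. Binary Symmetric Vector Case}\label{sec:binary}

We return to the model of \cite{ADAL17}. Let $X\sim\mathsf{Bernoulli}(p)$ and $P_{Y|X}=\mathsf{BSC}(\alpha)$, with $\frac12\le p<\bar\alpha<1$. Then $b=\bar\alpha$. With $q_1\coloneqq\bar\alpha p+\alpha\bar p$,
\[
s(1)=\frac{\bar\alpha p}{q_1}\ \ge\ s(0)=\frac{\bar\alpha\bar p}{\bar q_1}>\frac12,
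\]
and the first inequality is strict if $p>\frac12$. Let $F_{n,\theta}$ be the distribution function of a binomial variable with parameters $n$ and $\theta$.

\begin{corollary}\label{cor:binary}
If $p>\frac12$, then, uniformly on $[p^n,\bar\alpha^n]$ and up to an exponentially small relative error, $H_n$ is the piecewise linear function with vertices
\[
\big(\bar\alpha^nF_{n,p}(j),\ F_{n,q_1}(j)\big),\qquad j=-1,0,\dots,n.
\]
If $p=\frac12$, then
\[
\lim_n\uh_n(\eps)=\begin{cases}\eps/\bar\alpha,&\frac12<\eps\le\bar\alpha,\\ 1/2,&\eps=\frac12,\end{cases}
\]
so the limit is discontinuous at perfect privacy.
\end{corollary}
\begin{proof}
For $p>\frac12$, the value $s(\by)$ increases with the Hamming weight of $\by$. The sequences of weight $j$ have total cost $\bar\alpha^n\binom njp^j\bar p^{\,n-j}$. Apply \eqref{eq:k} and Theorem~\ref{thm:uniform}.

For $p=\frac12$, we have $s\equiv\bar\alpha$. The matrix $T$ is invertible, so $\delta_y+\nu$ in Definition~\ref{def:r} must be a multiple of $q$, and $r\equiv1$. Apply Theorem~\ref{thm:limit}.
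\end{proof}

Let $\mathsf Z_n(\zeta)$ be the filter that maps $\mathbf 1$ to $\mathbf 0$ with probability $\zeta$ and otherwise outputs its input. By \cite[Theorem~3]{ADAL17}, there is $\eps_{\mathsf L}<\bar\alpha$ such that, on $[\eps_{\mathsf L},\bar\alpha]$,
\begin{equation}\label{eq:old}
\uh_n^n(\eps)=1-\zeta_nq_1^n,\quad\zeta_n\coloneqq\frac{\bar\alpha^n-\eps^n}{(\bar\alpha p)^n-(\alpha\bar p)^n}.
\end{equation}
We now find exactly where this holds.

\begin{proposition}\label{prop:epsL}
Let $p>\frac12$ and $\eps\in[p,\bar\alpha]$. Then \eqref{eq:old} holds if and only if
\begin{equation}\label{eq:epsL}
\eps^n\ge\bar\alpha^n-(\bar\alpha\bar p)^n+(\alpha p)^n.
\end{equation}
In particular, $\bar\alpha-\eps_{\mathsf L}\le\bar\alpha\,\bar p^{\,n}$.
\end{proposition}
\begin{proof}
Put $d\coloneqq s(1)^n-(1-s(1))^n$, so that \eqref{eq:old} reads $1-H_n(\eps^n)=(\bar\alpha^n-\eps^n)/d$. Take the filter of Lemma~\ref{lem:merge}, for which $1-H_n(\eps^n)=\sum_{\by\ne\bz}\mu_\bz(\by)$. Since $T(\by|\by)=s(\by)$,
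\[
\eps^n\ge\Pr(X^n=Z^n)=\bar\alpha^n-\sum_{\by\ne\bz}\mu_\bz(\by)\big[s(\by)-T(\bz|\by)\big].
\]
The bracket is at most $d$, with equality only for $(\by,\bz)=(\mathbf 1,\mathbf 0)$. Hence $1-H_n(\eps^n)\ge(\bar\alpha^n-\eps^n)/d$.

Equality forces the filter to be $\mathsf Z_n(\zeta_n)$ and forces $Z^n$ to be an optimal guess of $X^n$. Conversely, if $\zeta_n\le1$ and $Z^n$ is an optimal guess under $\mathsf Z_n(\zeta_n)$, then this filter is feasible and equality holds.

Only the output $\mathbf 0$ needs checking, since every other $\mu_\bz$ is a multiple of $\delta_\bz$. For $\bx$ of weight $j$,
\[
T\mu_{\mathbf 0}(\bx)=(\bar\alpha\bar p)^{n-j}(\alpha p)^j+\zeta_n(\alpha\bar p)^{n-j}(\bar\alpha p)^j.
\]
This is convex in $j$. So $j=0$ is a maximizer exactly when its value is at least the value at $j=n$. That condition is \eqref{eq:epsL}, and it implies $\zeta_n\le1$. Finally, \eqref{eq:epsL} gives $\eps\ge\bar\alpha(1-\bar p^{\,n})^{1/n}\ge\bar\alpha(1-\bar p^{\,n})$.
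\end{proof}

Consider $p=0.6$ and $\alpha=0.2$, the parameters used for illustration in \cite{ADAL17}. For $n=10$, formula \eqref{eq:old} requires $\eps>0.7999$, while the domain is $[0.6,0.8]$. At perfect privacy, Theorem~\ref{thm:limit} gives $\sup_n\uh_n(0.6)=\lim_n\uh_n(0.6)\approx0.795$. The best memoryless filter \cite[Proposition~1]{ADAL17} achieves $0.72$, and extrapolating \eqref{eq:old} with $n=10$ would give about $0.94$.

The advantage over memoryless filters can be much larger. For $p=0.8$ and $\alpha=0.18$, we have $\eps^*\approx0.794<p$. By Corollary~\ref{cor:threshold}, Bob can then recover $Y^n$ with probability tending to one under perfect privacy. With the best memoryless filter, his probability of success is about $0.978^n$.

\end{document}
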